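\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainrestatement}{Theorem~\ref{thm:main} (restated)}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\title{A Short Proof of a Lower Bound for the Heavy-Ball Method\\on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Is there a simple reason why no predetermined schedule gives the Heavy-Ball
method Nesterov's rate? Ma and Zhang proved that every schedule of length $T$
has worst-case last-iterate error $\Omega(T^{-\alpha}/\log T)$ on smooth convex
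functions, where $\alpha=(1+\sqrt5)/2$. We give a short, self-contained proof of
their theorem, based on the observation that a suitable block of Heavy-Ball
updates can be treated as one step of gradient descent. With the same family of
objectives and the same dimension bound, the argument yields the stronger estimate
\[
f(x_T)-f^\star=\Omega\bigl(T^{-3/2}\bigr).
\]
\end{abstract}

\section{Introduction}
The momentum methods of \citet{polyak1964} and \citet{nesterov1983} differ in
where the gradient is evaluated, and tuning cannot make up for this difference.
Nesterov's method has error $O(T^{-2})$ on smooth convex functions. In contrast,
\citet{mazhang2026} show that every predetermined schedule for Polyak's
Heavy-Ball method has worst-case error at least $c/(T^\alpha\log T)$, with
$\alpha=1.618\ldots$ the golden ratio.

Their hard objective is simple, but the choice of its parameters takes several
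stages. A selection inequality is first proved by compactness, log-submodularity,
and perturbation of an extremal list. It gives a polynomial bound on the total
weight of the schedule, and hence a budget for products of local gains. The
budget is used to cut each block of updates into logarithmically many runs. A
recurrence with a golden-ratio fixed point bounds each run, and the selection
inequality is applied again to the cut points.

We give a more direct proof, with two main changes. First, we prove the selection
inequality by a single induction that splits at the largest weight. Second, we
bound the sum of $N$ consecutive step sizes by $O(\sqrt N)$ times the factor by
which the objective can amplify velocity during those steps. Because this bound is
linear in the amplification, a whole block acts as one gradient step, however
large its step sizes are. The polynomial weight bound, the product budget, the
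golden-ratio recurrence, and the global accounting of runs are then unnecessary.
The logarithm disappears with them, and the exponent improves to $3/2$.

\subsection{Related work}
\paragraph{Heavy Ball and acceleration.}
For constant parameters, \citet{goujaud2025} rule out acceleration on smooth
strongly convex functions. For time-varying parameters on the smooth convex class,
the proof of \citet{mazhang2026} is the only earlier one we know that excludes the
rate $O(T^{-2})$. \citet{hezhang2026} obtain the rate $O(T^{-3/2})$, in expectation
and almost surely, with randomized schedules. Our objective is chosen with
knowledge of the schedule, so their result does not show that our bound is tight.

\paragraph{Gradient descent with predetermined steps.}
Without momentum, the Silver schedule attains $O(T^{-\log_2(1+\sqrt2)})$
\citep{silver2025}. Lower bounds based on selected long steps, or checkpoints,
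begin with \citet{machen2026}. \citet{jung2026} reach the exponent
$\log_2(1+\sqrt3)$, \citet{yeliu2026} match the Silver rate up to a subpolynomial
factor, and \citet{jeonghong2026} match it up to a constant. The last paper inserts
checkpoints in decreasing order of size while tracking a concave power sum of the
gaps. Our selection proof uses the same order of splitting.

\paragraph{Ingredients from earlier proofs.}
The Huber chain and the first form of the selection inequality are due to
\citet{jung2026}. From \citet{mazhang2026} we take the momentum version of the chain
(Section~\ref{sec:static}), the gap cost with exponent $2/3$, the comparison in
Lemma~\ref{lem:flat}, and the idea of blocks with high retention. We also use their
parabolic window weights and their device of cutting a sequence at the level
crossings of a potential. Our contributions are the proof of
Lemma~\ref{lem:select}, the estimate in Lemma~\ref{lem:local}, and the reduction in
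Proposition~\ref{prop:block}. Every ingredient is proved here.

\section{Main result}
\subsection{Setting and hard objectives}
A schedule of length $T\ge2$ consists of step sizes $\eta_0,\ldots,\eta_{T-1}\ge0$
and momenta $\beta_0,\ldots,\beta_{T-1}\in[0,1)$. Heavy Ball is the iteration
\begin{equation}\label{eq:hb}
x_{-1}=x_0,\qquad
x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1})\qquad(0\le t<T).
\end{equation}
For $\delta>0$, the one-sided Huber function is
$\phi_\delta(z)=\max_{0\le u\le\delta}(uz-u^2/2)$. It is nonnegative and convex,
it vanishes for $z\le0$, and $\phi_\delta'(z)=\min\{z_+,\delta\}$, where
$z_+=\max\{z,0\}$. A \emph{Huber chain} on $\mathbb R^d$ is a function
\begin{equation}\label{eq:chain}
f(x)=\frac14\sum_{i=1}^{d-1}\phi_{\delta_i}\bigl(x^{(i)}-x^{(i+1)}-c_i\bigr)
+\frac12\phi_{\delta_d}\bigl(x^{(d)}-c_d\bigr),
\qquad \delta_i>0,\quad c_i\ge0.
\end{equation}
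Such a function is convex and differentiable, with minimum $f^\star=f(0)=0$. It is
$1$-smooth, because each $\phi'_{\delta_i}$ is $1$-Lipschitz and
$\frac14\sum_{i<d}(z_i-z_{i+1})^2+\frac12z_d^2\le\|z\|^2$ for $z\in\mathbb R^d$.
We always start from the first basis vector $x_0=e_1$, at distance one from the
minimizer $0$.

\subsection{Main theorem}
\begin{theorem}[Heavy-Ball lower bound]\label{thm:main}
For an absolute constant $c>0$, the following holds. Given any schedule of length
$T\ge2$, there is a Huber chain in dimension at most $T+1$ on which \eqref{eq:hb},
started from $x_0=e_1$, satisfies
\[
f(x_T)-f^\star\ge\frac{c}{T^{3/2}}.
\]
\end{theorem}
Since $T^\alpha\log T\ge T^{3/2}\log2$, this contains Theorem~2.1 of
\citet{mazhang2026}, including the form of the objective and its dimension.

\subsection{Proof roadmap}
Section~\ref{sec:static} defines a velocity $q_t$ that some chain can produce at
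time $t$, and converts it into an error bound. The rest of the proof concerns only
the recursion for $q_t$. Section~\ref{sec:select} proves the selection inequality,
which by itself handles gradient descent. Section~\ref{sec:local} shows that a large
sum of step sizes forces $q_t$ to grow relative to free motion.
Section~\ref{sec:blocks} uses this growth to treat each block as one step, and
Section~\ref{sec:final} applies the selection inequality to the blocks. The
appendices prove Lemmas~\ref{lem:static} and~\ref{lem:local}.

\section{Velocity certificates from static chains}\label{sec:static}
\subsection{Memory and retention}
The value of $\beta_0$ does not affect \eqref{eq:hb}, so we set $\beta_0=0$. Then
$x_{-1}$ has no effect either, and we redefine $x_{-1}=0$. With
$v_t=x_{t+1}-x_t$, the initial displacement becomes a velocity $v_{-1}=e_1$ and
needs no separate treatment.

For times $-1\le\tau\le t$, with $t<T$ in $\pi_{\tau,t}$ and $t\le T$ in
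$S_{\tau,t}$, put
\[
\pi_{\tau,t}=\prod_{\tau<r\le t}\beta_r,\qquad
S_{\tau,t}=\sum_{\tau\le r<t}\pi_{\tau,r}.
\]
Thus $\pi_{t,t}=1$, $S_{t,t}=0$, and $1\le S_{\tau,t}\le t-\tau$ when $\tau<t$.
Splitting the sum gives
\begin{equation}\label{eq:split}
S_{\tau,t}=S_{\tau,r}+\pi_{\tau,r}S_{r,t}\qquad(\tau\le r\le t,\ r<T),
\end{equation}
and unrolling \eqref{eq:hb} gives
\begin{equation}\label{eq:unroll}
v_t=\pi_{\tau,t}v_\tau-\sum_{\tau<r\le t}\eta_r\pi_{r,t}\nabla f(x_r),\qquad
x_t=x_\tau+S_{\tau,t}v_\tau-\sum_{\tau<r<t}\eta_rS_{r,t}\nabla f(x_r).
\end{equation}
The \emph{memory} at time $t$ is $m_t=S_{t,T}$, and the \emph{weight} of update $t$
is $h_t=\eta_tm_t$. Note that $m_{-1}=1$, $m_T=0$, and $m_t\le1+m_{t+1}$.
By \eqref{eq:split}, the \emph{retention} has two expressions:
\begin{equation}\label{eq:rho}
\rho_{\tau,t}:=\frac{\pi_{\tau,t}m_t}{m_\tau}=1-\frac{S_{\tau,t}}{m_\tau}\in[0,1]
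\qquad(\tau\le t<T).
\end{equation}
In particular, $\rho_{\tau,t}=\rho_{\tau,r}\rho_{r,t}\le\rho_{r,t}$ for
$\tau\le r\le t$.

\subsection{A recursion for the attainable velocity}
By \eqref{eq:unroll}, a unit force acting after time $\tau$ produces, at time $t$,
the velocity and the displacement
\[
Y_{\tau,t}=\sum_{\tau<r\le t}\eta_r\pi_{r,t},\qquad
A_{\tau,t}=\sum_{\tau<r<t}\eta_rS_{r,t}.
\]
Suppose that the last coordinate of a chain has velocity $q$ at time $\tau$. We may
let it coast, or attach a new link that pushes a fresh coordinate with force
$\delta/4$. This force is sustained through time $t>\tau$ if
$\delta=q\,\theta_{\tau,t}$, where
\[
\theta_{\tau,t}=\min\left\{1,\frac{2S_{\tau,t}}{2+A_{\tau,t}}\right\}.
\]
Taking the best of these options leads us to define
\begin{equation}\label{eq:q}
q_{-1}=1,\qquad
q_t=\max\Bigl\{\beta_tq_{t-1},\ \max_{-1\le\tau<t}\tfrac14q_\tau\theta_{\tau,t}Y_{\tau,t}\Bigr\}
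\qquad(0\le t<T).
\end{equation}

\begin{lemma}[Velocity certificate]\label{lem:static}
If $-1\le\tau<T$ and $q_\tau>0$, then some Huber chain in dimension at most $T+1$
satisfies
\[
f(x_T)-f^\star\ge\frac{(m_\tau q_\tau)^2}{4\bigl(1+\sum_{\tau<r<T}h_r\bigr)}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:static}, builds the chain by following the
maximizers in \eqref{eq:q}.

\section{Checkpoint selection by splitting at the largest weight}\label{sec:select}
Consider an alternating list $g_1,a_1,g_2,\ldots,a_L,g_{L+1}$ of gaps $g_k>0$ and
weights $a_k\ge0$. For $0\le i<j\le L+1$, define the \emph{total} and the
\emph{gap cost} of the part strictly between positions $i$ and $j$:
\[
W_{i,j}=\sum_{i<k<j}a_k+\sum_{i<k\le j}g_k,\qquad
D_{i,j}=\Bigl(\sum_{i<k\le j}g_k^{2/3}\Bigr)^{3/2}.
\]

\begin{lemma}[Selection]\label{lem:select}
Suppose that $M_0,\ldots,M_L\ge0$ satisfy
\begin{equation}\label{eq:step}
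M_j\ge\frac37\cdot\frac{a_jM_i}{W_{i,j}}\qquad(0\le i<j\le L).
\end{equation}
Then $M_k/W_{k,L+1}\ge M_0/D_{0,L+1}$ for some $0\le k\le L$.
\end{lemma}
For gradient descent, \eqref{eq:q} implies \eqref{eq:step} with $M_k=q_{k-1}$,
$a_k=\eta_{k-1}$, $g_k=2$, and even with $1/2$ in place of $3/7$. The spare factor
$6/7$ will pay for retention.

\begin{proof}
Put $V_j=\max_{0\le i<j}M_i/W_{i,j}$, so that $M_j\ge\frac37a_jV_j$ for
$1\le j\le L$. We prove, by induction on $j-i\ge1$, that
\begin{equation}\label{eq:induction}
V_j\ge\frac{M_i}{D_{i,j}}\exp\frac{(W_{i,j}-D_{i,j})_+}{a}
\qquad\text{whenever $a>0$ and $a\ge a_k$ for all $i<k<j$.}
\end{equation}
The case $(i,j)=(0,L+1)$ gives the lemma.

Write $W=W_{i,j}$ and $D=D_{i,j}$. If $W\le D$, then \eqref{eq:induction} follows
from $V_j\ge M_i/W$. This covers $j=i+1$. Now let $W>D$. Since
$D\ge\sum_{i<k\le j}g_k$, the largest weight $a_k$ with $i<k<j$ is positive, and it
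suffices to treat $a=a_k$.

Set $D'=D_{i,k}$, $D''=D_{k,j}$, and $b=D-D'-D''$. Then $D'=Du^{3/2}$ and
$D''=Dv^{3/2}$ with $u,v>0$ and $u+v=1$. Using $\sqrt u+\sqrt v\le\sqrt2$,
$\sqrt{uv}\le1/2$, and $8/(2+\sqrt2)>7/3$, we get
\[
\frac bD=uv\left(\frac1{1+\sqrt u}+\frac1{1+\sqrt v}\right)
\ge\frac{4uv}{2+\sqrt2}\ge\frac73(uv)^{3/2},
\qquad\text{that is,}\qquad bD\ge\frac73D'D''.
\]
Combine \eqref{eq:induction} for $(k,j)$, the inequality $M_k\ge\frac37aV_k$, and
\eqref{eq:induction} for $(i,k)$. Since $W_{i,k}+W_{k,j}=W-a$, this yields
\[
V_j\ge\frac{3aM_i}{7D'D''}\exp\frac{W-a-D'-D''}{a}
\ge\frac{M_i}{D}\,e^{(W-D)/a}\cdot\frac ab\,e^{b/a-1}.
\]
The inequality $e^{b/a-1}\ge b/a$ completes the induction.
\end{proof}

\section{Step-size mass forces velocity gain}\label{sec:local}
We next compare $q_t$ with the velocity obtained by coasting. For a window
$(\tau,t]$, define the step-size mass and its age-weighted version by
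\[
E(\tau,t)=\sum_{\tau<r\le t}\eta_r,\qquad
B(\tau,t)=\sum_{\tau<r\le t}(t-r)\eta_r .
\]

\begin{lemma}[Gain on one window]\label{lem:flat}
Let $\tau<t<T$ and $q_\tau\pi_{\tau,t}>0$. The gain
$\gamma=q_t/(q_\tau\pi_{\tau,t})$ is at least one, and
\begin{equation}\label{eq:window}
E(\tau,t)\le4\gamma\qquad\text{or}\qquad
(t-\tau)E(\tau,t)\le\gamma\bigl(4+2B(\tau,t)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The two options in \eqref{eq:q} give $\gamma\ge1$ and
$4\gamma\ge\theta_{\tau,t}\sum_{\tau<r\le t}\eta_r/\pi_{\tau,r}$.
If $\theta_{\tau,t}=1$, the first alternative follows. Otherwise, use
\eqref{eq:split} and $S_{\tau,r}\ge(r-\tau)\pi_{\tau,r}$ to obtain
\[
\gamma(4+2A_{\tau,t})\ge\sum_{\tau<r\le t}\eta_r\frac{S_{\tau,t}}{\pi_{\tau,r}}
\ge\sum_{\tau<r\le t}\eta_r(r-\tau+S_{r,t})
=(t-\tau)E(\tau,t)-\bigl(B(\tau,t)-A_{\tau,t}\bigr).
\]
Since $A_{\tau,t}\le B(\tau,t)$ and $2\gamma\ge1$, the second alternative follows.
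\end{proof}

Condition \eqref{eq:window} does not mention the momenta. Its consequence is a
statement about two real sequences.

\begin{lemma}[Mass is at most linear in the gain]\label{lem:local}
Let $\eta_1,\ldots,\eta_N\ge0$ and $1\le P_0\le\cdots\le P_N$. Suppose that
\eqref{eq:window} holds with $\gamma=P_t/P_\tau$ for all $0\le\tau<t\le N$. Then
\[
\eta_1+\cdots+\eta_N\le C_0\sqrt N\,P_N,\qquad C_0=4\cdot10^6.
\]
\end{lemma}
Appendix~\ref{app:local} gives the proof. Its main point is that, when $P$ is nearly
constant, a window of length $\ell$ ending after time $100\ell^2$ has bounded mass.
The step sizes near time $t$ are then $O(t^{-1/2})$ on average.

\section{Treating each block as one step}\label{sec:blocks}
\subsection{The blocks}
Each block has length one seventh of the memory at its first update, rounded up.
Starting from $t_0=-1$, put
\[
n_k=\lceil m_{t_{k-1}+1}/7\rceil,\qquad t_k=t_{k-1}+n_k,\qquad
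I_k=\{t_{k-1}+1,\ldots,t_k\}.
\]
Since $1\le m_t\le T-t$ for $t<T$, this reaches $t_L=T-1$ for some $L$, and then
$n_{L+1}=0$. For $1\le k\le L$, let $d_k=n_k+n_{k+1}$. We have
\begin{equation}\label{eq:blocks}
\sum_{k=1}^Ld_k\le2T,\qquad
m_r\le7d_k\quad(t_{k-1}\le r\le t_k),\qquad
\rho_{r,t_k}\ge\frac67\quad(r\in I_k).
\end{equation}
The first bound holds because $\sum_kn_k=T$. The second follows from
$m_r\le n_k+1+m_{t_k+1}\le2n_k+7n_{k+1}$. For the third, let $s=t_{k-1}+1$; then
\eqref{eq:rho} gives $\rho_{r,t_k}\ge\rho_{s,t_k}\ge1-(n_k-1)/m_s\ge6/7$.

\subsection{The effective step of a block}
Give block $k$ an allowance $G_k$, and regard its weight above the allowance as a
single step $a_k$:
\begin{equation}\label{eq:list}
G_k=7C_0d_k^{3/2},\qquad
a_k=\Bigl(\sum_{r\in I_k}h_r-G_k\Bigr)_+,\qquad
g_k=2G_k\qquad(1\le k\le L).
\end{equation}

\begin{proposition}[One block acts as one step]\label{prop:block}
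The numbers $M_k=m_{t_k}q_{t_k}$, $0\le k\le L$, satisfy \eqref{eq:step} for the
list \eqref{eq:list}.
\end{proposition}
\begin{proof}
Fix $0\le i<j\le L$. We may assume that $a_j>0$ and $M_i>0$. Let $\tau=t_i$, and let
$t$ be the first time in $I_j$ at which $w:=\sum_{r\in I_j,\,r\le t}h_r$ exceeds
$G_j$.

\proofstep{1. Use one link until the allowance is spent.}
For $\tau<r<t$, we have
$S_{r,t}/m_r=1-\rho_{r,t}\le1-\rho_{\tau,t}=S_{\tau,t}/m_\tau$. Hence
$A_{\tau,t}\le(S_{\tau,t}/m_\tau)\sum_{\tau<r<t}h_r$. Since $S_{\tau,t}\ge1$,
\[
\theta_{\tau,t}\ge\frac{2m_\tau}{2m_\tau+\sum_{\tau<r<t}h_r}\ge\frac{2m_\tau}{W_{i,j}}.
\]
The last inequality uses $2m_\tau\le14d_{i+1}\le G_{i+1}$ and
$\sum_{\tau<r<t}h_r\le\sum_{i<k<j}(a_k+G_k)+G_j$. Therefore \eqref{eq:q} gives
$q_t\ge M_iY_{\tau,t}/(2W_{i,j})$. Multiplying by $\pi_{t,t_j}m_{t_j}$ and using
\eqref{eq:blocks} for the terms with $r\in I_j$, we find
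\begin{equation}\label{eq:coast}
q_t\pi_{t,t_j}m_{t_j}\ge\frac{M_i}{2W_{i,j}}\sum_{\tau<r\le t}h_r\rho_{r,t_j}
\ge\frac37\cdot\frac{wM_i}{W_{i,j}}>0.
\end{equation}

\proofstep{2. Let the gain account for the rest of the block.}
Put $N=t_j-t\le d_j$ and $P_n=q_{t+n}/(q_t\pi_{t,t+n})$ for $0\le n\le N$. By
Lemma~\ref{lem:flat}, these numbers and $\eta_{t+1},\ldots,\eta_{t_j}$ satisfy the
hypotheses of Lemma~\ref{lem:local}. Thus
\[
\sum_{t<r\le t_j}h_r\le7d_j\cdot C_0\sqrt{d_j}\,P_N=G_jP_N,
\]
which is also true when $N=0$. As $P_N\ge1$ and $w>G_j$, it follows that
$a_j\le w+G_j(P_N-1)\le wP_N$. Finally, $M_j$ equals $P_N$ times the left side of
\eqref{eq:coast}. This proves \eqref{eq:step}.
\end{proof}

\section{The total gap cost and the main theorem}\label{sec:final}
It remains to choose the last gap and apply the selection inequality once.

\begin{mainrestatement}
For an absolute constant $c>0$, every schedule of length $T\ge2$ admits a Huber
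chain in dimension at most $T+1$ on which Heavy Ball, started at rest from $e_1$,
has error $f(x_T)-f^\star\ge cT^{-3/2}$.
\end{mainrestatement}
\begin{proof}
Complete the list \eqref{eq:list} with $g_{L+1}=T^{3/2}$, and write $D=D_{0,L+1}$.
By \eqref{eq:blocks},
\[
D^{2/3}=(14C_0)^{2/3}\sum_{k=1}^Ld_k+T\le C_1T,\qquad C_1=2(14C_0)^{2/3}+1.
\]
Since $M_0=1$, Proposition~\ref{prop:block} and Lemma~\ref{lem:select} provide an
index $k$ with $M_k\ge W/D$, where
\[
W=W_{k,L+1}\ge T^{3/2}+\sum_{t_k<r<T}h_r.
\]
Lemma~\ref{lem:static} at $\tau=t_k$ now gives a Huber chain in dimension at most
$T+1$ with
\[
f(x_T)-f^\star\ge\frac{M_k^2}{4W}\ge\frac{W}{4D^2}\ge\frac{1}{4C_1^3\,T^{3/2}}.
\qedhere
\]
\end{proof}

\section{Conclusion}
After its updates are grouped into blocks, Heavy Ball obeys the checkpoint
inequality of gradient descent up to a factor $6/7$. The price is a gap of order
$d_k^{3/2}$ for each block, where the $d_k$ sum to at most $2T$. This proves the
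theorem of Ma and Zhang with $T^{-3/2}$ in place of $T^{-\alpha}/\log T$. The optimal
exponent for deterministic Heavy-Ball schedules therefore lies between
$\log_2(1+\sqrt2)$ and $3/2$. We do not determine its value.

\appendix
\section{Verification of the velocity certificate}\label{app:static}
This is the construction of \citet[Appendix~A]{mazhang2026}, arranged as an
induction along \eqref{eq:q}.

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Call $F:\mathbb R^d\to\mathbb R$ an \emph{open chain} if it has the form
\eqref{eq:chain} without the last term. Then $\partial_dF\le0$. Along the run on
$F$, we therefore have $v^{(d)}_t\ge\beta_tv^{(d)}_{t-1}\ge0$, so the last coordinate
is nonnegative and nondecreasing.

We first show that, for each $-1\le t<T$, some open chain with $d\le t+2$ has
$v_t^{(d)}\ge q_t$. For $t=-1$, take $d=1$ and $F=0$. If $q_t=\beta_tq_{t-1}$, keep
the chain for $t-1$. Otherwise $q_t=\frac14q_\tau\theta_{\tau,t}Y_{\tau,t}>0$ for some
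$\tau<t$, and we extend the chain $F$ obtained for $\tau$.

\proofstep{1. Attach a link without changing the past.}
Let $c=x_\tau^{(d)}\ge0$ be taken from the run on $F$, and put
\[
\delta=q_\tau\theta_{\tau,t}>0,\qquad
\widetilde F(x)=F(x^{(1)},\ldots,x^{(d)})+\tfrac14\phi_\delta\bigl(x^{(d)}-x^{(d+1)}-c\bigr).
\]
By monotonicity of the last coordinate, the new term has zero gradient at $(x_r,0)$
for all $r\le\tau$. Hence the run on $\widetilde F$ agrees with the old run through
$x_{\tau+1}$, and its new coordinate is zero until then.

\proofstep{2. Check that the new force is constant.}
We have $(\partial_d-\partial_{d+1})\widetilde F\le\delta/2$ everywhere. Thus, by
\eqref{eq:unroll}, the run on $\widetilde F$ satisfies
\[
x_r^{(d)}-x_r^{(d+1)}-c\ge y_r:=q_\tau S_{\tau,r}-\tfrac\delta2A_{\tau,r}\qquad(r\ge\tau).
\]
For $r>\tau$, the comparison sequence obeys
$y_{r+1}-y_r=\beta_r(y_r-y_{r-1})-\eta_r\delta/2$. It cannot rise again after it has
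stopped rising, so its minimum over $\tau<r\le t$ is $y_{\tau+1}=q_\tau$ or $y_t$.
Both are at least $\delta$, by the definition of $\theta_{\tau,t}$. Consequently
$\partial_{d+1}\widetilde F(x_r)=-\delta/4$ for $\tau<r\le t$, and \eqref{eq:unroll}
gives $v_t^{(d+1)}=\delta Y_{\tau,t}/4=q_t$. Since $d+1\le t+2$, the induction is
complete.

\proofstep{3. Close the chain.}
Now let $\tau$ be as in the lemma, and let $F$ be its open chain, so that
$d\le T+1$. Put
\[
M=m_\tau q_\tau,\qquad H=\sum_{\tau<r<T}h_r,\qquad \delta=\frac{M}{1+H},\qquad
c=x_\tau^{(d)},
\]
and let $f=F+\frac12\phi_\delta(x^{(d)}-c)$. As in Step~1, the run is unchanged
through $x_{\tau+1}$. Since $\partial_df\le\delta/2$, \eqref{eq:unroll} gives
$x_T^{(d)}-c\ge M-\delta H/2$. Using $F\ge0$ and
$\phi_\delta(z)\ge\delta z-\delta^2/2$, we conclude that
\[
f(x_T)\ge\frac{\delta M}2-\frac{\delta^2(1+H)}4=\frac{M^2}{4(1+H)}.\qedhere
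\]
\end{proof}

\section{The local sequence estimate}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume $N\ge1$. On a window of length one, either alternative in
\eqref{eq:window} reads $\eta_t\le4P_t/P_{t-1}$. In Steps~1 and~2, suppose in
addition that $P_N-P_0\le10^{-3}$. Then every ratio $P_t/P_\tau$ is at most two, so
$\eta_t\le8$. Moreover, since $P_\tau/P_t\ge1-(P_t-P_\tau)$,
\begin{equation}\label{eq:age}
E(\tau,t)>8\quad\Longrightarrow\quad
2B(\tau,t)\ge(t-\tau)E(\tau,t)\bigl(1-(P_t-P_\tau)\bigr)-4.
\end{equation}

\proofstep{1. Show that late windows have bounded mass.}
We claim that, for $\ell=1,2,4,\ldots$,
\begin{equation}\label{eq:late}
E(t-\ell,t)\le50\qquad(100\ell^2\le t\le N).
\end{equation}
This holds for $\ell=1$. Suppose that it holds for $\ell/2$ and fails for $\ell$ at
time $t^*$. For $t^*-50\ell^2\le t\le t^*$, define
\[
E_t=E(t-2\ell,t),\qquad Q_t=\sum_{i=0}^{2\ell-1}i(2\ell-i)\eta_{t-i}.
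\]
The window $(t-2\ell,t]$ consists of four windows of length $\ell/2$, each ending
after time $25\ell^2$. Hence $E_t\le200$ and $Q_t\le\ell^2E_t\le200\ell^2$. At the
right end, \eqref{eq:age} applied to the failing window gives
\[
Q_{t^*}\ge\ell B(t^*-\ell,t^*)\ge\ell(49\ell-4)/2\ge20\ell^2.
\]
We now slide the window to the left. For $t<t^*$, shifting the index gives
$Q_{t+1}=\sum_{i=0}^{2\ell-1}(i+1)(2\ell-i-1)\eta_{t-i}\le\ell^2E_t$. If
$Q_{t+1}>8\ell^2$, then $E_t>8$, and \eqref{eq:age} yields
\[
Q_t-Q_{t+1}=2B(t-2\ell,t)-(2\ell-1)E_t
\ge E_t-4-2\ell E_t(P_t-P_{t-2\ell})
\ge4-400\ell(P_t-P_{t-2\ell}).
\]
Summed over all $t$, the error terms $400\ell(P_t-P_{t-2\ell})$ total at most
$400\ell\cdot2\ell(P_N-P_0)\le\ell^2$. Downward induction on $t$ therefore gives
$Q_t\ge19\ell^2+4(t^*-t)$, which also keeps the condition $Q_{t+1}>8\ell^2$ in
force. At $t=t^*-50\ell^2$, this contradicts $Q_t\le200\ell^2$ and proves
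\eqref{eq:late}.

\proofstep{2. Sum over the scales.}
The first $100$ entries have mass at most $800$. For each power of two
$\ell<\sqrt N/10$, cover $(100\ell^2,\min\{400\ell^2,N\}]$ from the right by at most
$300\ell$ windows of length $\ell$. These values of $\ell$ sum to at most
$\sqrt N/5$, so \eqref{eq:late} gives
\begin{equation}\label{eq:flatmass}
E(0,N)\le800+50\cdot300\cdot\sqrt N/5\le3800\sqrt N.
\end{equation}

\proofstep{3. Remove the extra assumption.}
For a general sequence $P$, split $\{0,\ldots,N\}$ into the intervals on which
$\lfloor1000P_t\rfloor$ is constant. There are at most $1000P_N$ of them. On each
such interval $[s,s']$, the bound \eqref{eq:flatmass} applies after shifting the
indices, and gives $E(s,s')\le3800\sqrt N$. The only remaining entries are those at
left endpoints $s\ge1$, and they satisfy
$\eta_s\le4P_s/P_{s-1}\le4+4(P_s-P_{s-1})$. Altogether,
\[
E(0,N)\le1000P_N\bigl(3800\sqrt N+4\bigr)+4P_N\le C_0\sqrt N\,P_N.\qedhere
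\]
\end{proof}

\end{document}
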